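# Data Rates meet Decentralized Control: A Dimension-Free Capacity–Gain Equivalence up to a Fixed Power

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much closed-loop gain is needed to stabilize a linear plant at a prescribed exponential rate, against bounded noise, when the control stations can communicate only through the plant. To each cut of the stations and each horizon $T$ we attach two numbers, measured in bits: the entropy that has to cross the cut, and the capacity of the plant as a channel across it. If any causal decentralized controller, however nonlinear or time-varying, achieves gain $\gamma$, then capacity is at least entropy on every cut for all $T\ge c\log 2\gamma$. Conversely, if these inequalities hold at one sufficiently large horizon $T$, then a linear periodic decentralized controller achieves gain $2^{cT}$.

The plants are finite-dimensional, time-invariant and in discrete time, and each direction gives up a fixed but arbitrarily small amount of decay rate. The constants depend only on the rates, the number of stations and a bound on the norms of the system matrices. They do not depend on the numbers of states, inputs or outputs. In this sense the cuts determine the optimal gain up to a fixed power, and nonlinear controllers improve on linear periodic ones by at most a fixed power. The constant in the sufficiency direction is not explicit.

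## I. Introduction

Two inequalities express the idea that stabilization needs information. For a decentralized linear system
$$x[t+1]=Ax[t]+B_1u_1[t]+\cdots+B_vu_v[t],\qquad y_i[t]=C_ix[t],$$
Park and Sahai [1] attach a relay network to each unstable eigenvalue $\lambda$ of $A$. They show that linear time-invariant (LTI) controllers can stabilize the system exactly when, for every such $\lambda$,
$$m_\lambda\le \min_V \operatorname{rank} H_{V,V^c}(\lambda). \tag{1}$$
Here $m_\lambda$ is the number of Jordan blocks of $\lambda$, and $H_{V,V^c}$ is the channel across the cut $V$. For a single loop closed over a digital link of $R$ bits per step, the data-rate theorem [2] requires
$$\sum_\lambda \log^+|\lambda|\le R. \tag{2}$$

Both inequalities compare a demand with a supply. However, (1) counts dimensions at one frequency and constrains only LTI controllers, while (2) counts bits and constrains every controller. One may conjecture that an inequality with the cuts of (1) and the units of (2) governs all decentralized controllers. This paper proves such a statement.

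We first recall what is known about communication through the plant. Wang and Davison [3] identified fixed modes as the obstruction to LTI stabilization, and Anderson and Clements [4] gave the rank test that underlies (1). Corfmat and Morse [5] used local feedback to make the plant controllable and observable from one station. Kobayashi, Hanafusa and Yoshikawa [6] let the stations signal to each other. Anderson and Moore [7] showed that time-varying feedback can remove fixed modes, and the modes that survive were characterized in [8], [9].

In these time-varying criteria, a channel matters only through whether it is zero. One faint scalar link counts as much as a thousand strong ones. The difference between them appears in the gain that stabilization costs.

Much less is known about this cost. Measures of approximate fixed modes [10], [11] quantify the difficulty of LTI feedback. Data-rate theorems for several stations or noisy links [12]–[14] concern explicit communication channels. For implicit channels, Witsenhausen's counterexample [15] shows that nonlinear controllers cannot be ignored. Approximate optimality has been proved for particular problems of that kind [16], in the spirit of the approximate capacity theorem for relay networks [17]. We know of no earlier two-sided, dimension-free estimate for general multi-station plants and arbitrary controllers.

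There are two obstacles to such an estimate. First, a signal sent through the plant also disturbs it, and removing the disturbance needs further communication. Second, the stations may have to control far more dimensions than they can exchange, so a scheme that collects the whole state at one station can be exponentially wasteful.

Our main result, Theorem 1, gives the estimate for bounded noise, with an arbitrarily small fixed loss in decay rate. The logarithm of the optimal gain is comparable to the horizon after which capacity covers entropy on every cut. The constants depend only on the rates, the number of stations and the norms of the system matrices.

Section II gives the definitions and states the theorem. Section III works out control over a relay network. Section IV proves the cutset bound for arbitrary controllers. Section V sets up a calculus of matrices modulo low rank, and Section VI uses it to construct the linear controllers.

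## II. Decentralized Linear Systems with Noise

### A. Definitions

All matrices are real, and $X^*$ is the transpose of $X$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\sigma_k(X)$ for the $k$th largest singular value. Logarithms have base 2, and $\log^+=\max(\log,0)$. The plant is
$$x[t+1]=Ax[t]+\sum_{i=1}^vB_iu_i[t]+w[t],\qquad y_i[t]=C_ix[t]+e_i[t],\qquad t\ge0, \tag{3}$$
with at least one state. For $V\subseteq\{1,\dots,v\}$, the matrix $B_V$ collects the $B_i$ with $i\in V$, and $C_V$ stacks the corresponding $C_i$. For the full set we write $B$ and $C$.

**Definition 1 (Gain).** A *decentralized controller* is any family of maps $u_i[t]=f_{i,t}(y_i[0],\dots,y_i[t])$. It has *gain $\gamma$ at rate* $\theta\in(0,1)$ if
$$\|x[t]\|+\|u[t]\|\le\gamma\Big(\theta^t\|x[0]\|+\sup_s\|w[s]\|+\sup_s\|e[s]\|\Big)$$
for all $t$, all initial states and all bounded noises. Let $\gamma_{\rm all}(\theta)$ be the infimum of such gains. Let $\gamma_{\rm lin}(\theta)$ be the infimum over finite-dimensional linear periodic controllers started from rest.

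Taking $t=0$ shows that every gain is at least 1.

Fix a cut $V$ and a horizon $T\ge1$, and put
$$R_V=\begin{bmatrix}A^{T-1}B_V&\cdots&B_V\end{bmatrix},\qquad O_{V^c}=\begin{bmatrix}C_{V^c}\\ \vdots\\ C_{V^c}A^{T-1}\end{bmatrix}.$$
Let $G_V$ be the $T\times T$ block matrix whose $(t,s)$ block is $C_{V^c}A^{t-s-1}B_V$ for $0\le s<t<T$, and zero otherwise. Thus $R_V$ describes what $V$ can steer, $O_{V^c}$ describes what $V^c$ can see, and $G_V$ is the channel from $V$ to $V^c$.

**Definition 2 (Cut Entropy and Cut Capacity).** At rate $\theta$, put $\alpha=(10/\theta)^T$ and
$$F_V=(I+\alpha^2R_VR_V^*)^{-1/2}\;(A/\theta)^T\;(I+\alpha^2O_{V^c}^*O_{V^c})^{-1/2}.$$
The *entropy* and the *capacity* of the cut are
$$\mathcal H_V(T)=\sum_k\log^+\sigma_k(F_V),\qquad \mathcal C_V(T)=\sum_k\log^+\sigma_k(\alpha G_V).$$
The empty and full cuts are included. They have capacity zero.

Read from right to left, $F_V$ selects the initial states that $V^c$ cannot see, lets them grow relative to the required decay, and discards what $V$ can cancel. So $\mathcal H_V$ is the log-volume of the uncertainty that $V$ must describe to $V^c$. The capacity is the high signal-to-noise formula for a vector channel, summed over the directions that rise above the noise.

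### B. The Equivalence Theorem

The *cut condition* at horizon $T$ and rate $\theta$ is
$$\mathcal H_V(T)\le\mathcal C_V(T)\quad\text{for every }V\subseteq\{1,\dots,v\}. \tag{4}$$

**Theorem 1 (Capacity–Gain Equivalence).** Fix $v$, $M\ge1$ and rates $0<\theta_-<\theta<\theta_+<1$. There are constants $c_1=c_1(\theta_-,\theta)$ and $c_2=c_2(v,M,\theta,\theta_+)$ such that the following hold for every plant (3) with $v$ stations.

1. *Necessity.* If some decentralized controller has gain $\gamma$ at rate $\theta_-$, then (4) holds at rate $\theta$ for every $T\ge c_1\log2\gamma$.
2. *Sufficiency.* Suppose that $\|A\|,\|B\|,\|C\|\le M$ and that (4) holds at rate $\theta$ for one horizon $T\ge c_2$. Then some finite-dimensional linear decentralized controller, of period at most $c_2T$, has gain $2^{c_2T}$ at rate $\theta_+$.

*Proof.* See Section IV for part 1 and Section VI-C for part 2. ∎

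Let $T^\star(\theta)$ be the least horizon from which (4) always holds, with $T^\star(\theta)=\infty$ if there is none.

**Corollary 1.** If $\|A\|,\|B\|,\|C\|\le M$, then for a constant $c=c(v,M,\theta_-,\theta,\theta_+)$,
$$c^{-1}\log2\gamma_{\rm lin}(\theta_+)\le T^\star(\theta)\le c\log2\gamma_{\rm all}(\theta_-).$$
In particular, $\gamma_{\rm lin}(\theta_+)\le(2\gamma_{\rm all}(\theta_-))^{c^2}$.

*Proof.* Apply part 1 with $\gamma=2\gamma_{\rm all}(\theta_-)$, and part 2 with $T=\max(T^\star(\theta),\lceil c_2\rceil)$. ∎

*Remark 1.* No assumption is made on the eigenvalues, on controllability, or on the connectivity of the stations. The empty and full cuts express detectability and stabilizability.

*Remark 2.* The constant $c_2$ comes from a compactness argument, and we give no numerical bound for it.

## III. Example: Control over a Relay Network

Let $x_0[t+1]=A_0x_0[t]+u_0[t]$, where $A_0$ is an $n\times n$ diagonal matrix with entries $\lambda_k\in[2,3]$. Station 1 observes $x_0$, and station $v\ge2$ applies $u_0$. The stations are joined by a directed multigraph of scalar links. Each link has its own input and output port, unit delay and gain $g\in(0,1]$. Let $d\ge1$ be the mincut from station 1 to station $v$. With one state per link, and noise added, this is a plant (3) with $M=3$.

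If $v\in V$, then $R_VR_V^*\succeq I$ on the coordinates of $x_0$. If $1\notin V$, the same holds for $O_{V^c}^*O_{V^c}$. In either case $\|F_V\|\le(3/10)^T$, so $\mathcal H_V=0$. Every other cut is crossed by some number $d_V\ge d$ of links, and
$$\mathcal H_V(T)=T\sum_{k=1}^n\log(\lambda_k/\theta),\qquad \mathcal C_V(T)=d_V(T-1)\log^+\!\big(g(10/\theta)^T\big).$$
Hence $T^\star(\theta)$ is of order $1+n/d+\log(1/g)$ at every fixed rate. Applying Corollary 1 at rates on both sides of $\theta$ gives
$$\log2\gamma_{\rm all}(\theta)\asymp\log2\gamma_{\rm lin}(\theta)\asymp1+\frac nd+\log\frac1g,$$
with constants depending only on $v$ and $\theta$.

If the $\lambda_k$ are all equal, the rank test (1) requires $d\ge n$. If they are distinct, it requires only $d\ge1$. The optimal gain obeys the same estimate in both cases: it is exponential in the entropy per link of the mincut.

The example also shows that $c_2$ must depend on $v$. Take a path through all the stations, with $n=g=1$. Then (4) holds for all $T\ge2$. But station $v$ learns nothing about the initial state before time $v-1$, so every gain is at least $2^{v-1}$.

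| | Rank equivalence [1] | Theorem 1 |
|---|---|---|
| Controllers | LTI | All causal controllers |
| Demand | Jordan blocks of one eigenvalue | Entropy of a cut |
| Supply | Rank at that eigenvalue | Capacity over a horizon |
| Conclusion | Stabilizability, exactly | Gain, up to a fixed power and a loss in rate |

*Table I. The two equivalences.*

## IV. The Cutset Bound for Arbitrary Controllers

As in other converses for bounded noise [2], [13], the proof counts volumes. We use the measurement noise to quantize everything that crosses the cut. The quantizer must be causal, since the two sides interact.

*Proof of Theorem 1, part 1.* A gain at one rate is also a gain at any larger rate, so we may assume $\theta_-^2\ge0.9\,\theta^2$. Choose $c_1$ so that $T\ge c_1\log2\gamma$ implies
$$24\gamma\sqrt T\,(\theta_-/\theta)^T\le1. \tag{5}$$
Fix $V$, and put $\varepsilon=\theta_-^T$ and $\rho=6\gamma\sqrt T$. Then
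$$1/\alpha\le\varepsilon,\qquad 9^T\rho/\varepsilon\le(9\theta/\theta_-^2)^T\le\alpha. \tag{6}$$

**(a) A causal quantizer.** Let $\sigma_1,\dots,\sigma_r$ be the singular values of $G_V$ that exceed $\varepsilon/\rho$. For $0\le t<T$, let $Z_t$ be the set of prefixes, up to time $t$, of the vectors $G_Vu$ with $\|u\|\le\rho$. Truncating the singular value decomposition shows that $Z_t$ lies within distance $\varepsilon$ of a subspace $L_t$ of dimension at most $r$. For $L_{T-1}$ we take the span of the first $r$ left singular vectors.

Choose a maximal subset $\mathcal N_t\subseteq Z_t$ whose points are more than $4\varepsilon$ apart. Assign to each point of $Z_t$ a point $q_t\in\mathcal N_t$ within distance $4\varepsilon$. The prefixes of a vector $z\in Z_{T-1}$ then produce a *transcript* $(q_0,\dots,q_{T-1})$.

The orthogonal projections onto $L_t$ of the points of $\mathcal N_t$ are more than $2\varepsilon$ apart. For $t=T-1$ they lie in an ellipsoid with semiaxes $\rho\sigma_k>\varepsilon$. Comparing volumes gives $|\mathcal N_{T-1}|\le\prod_{k\le r}(2\rho\sigma_k/\varepsilon)$.

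Each earlier $q_t$ lies within $8\varepsilon$ of the corresponding prefix of $q_{T-1}$. Comparing volumes in $L_t$ leaves at most $9^r$ choices for it. By (6), the number $N$ of transcripts satisfies
$$N\le\prod_{k\le r}(9^T\rho\sigma_k/\varepsilon)\le2^{\mathcal C_V(T)}. \tag{7}$$

**(b) The noise.** For $\|\xi\|\le1$, start the plant at
$$x[0]=(I+\alpha^2O_{V^c}^*O_{V^c})^{-1/2}\xi.$$
Then $\|x[0]\|\le1$ and $\|O_{V^c}x[0]\|\le1/\alpha\le\varepsilon$. Set $w=0$ and $e_V=0$. Let $z=G_Vu_V$, where $u_V$ is the input sequence actually produced by the stations in $V$. For $t<T$, let $q_t$ quantize the prefix of $z$ up to time $t$, and set
$$e_{V^c}[t]=-C_{V^c}A^tx[0]-z[t]+q_t[t].$$
Set $e[t]=0$ for $t\ge T$.

This is well defined by induction on $t$. If the earlier noises have norm at most $5\varepsilon$, then causality and the gain bound give $\|u[s]\|\le6\gamma$ for $s<t$. The prefix of $z$ depends only on these inputs, so it lies in $Z_t$. Hence $\|e[t]\|\le5\varepsilon$ as well.

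With this noise, $y_{V^c}[t]$ equals $q_t[t]$ plus the response to the earlier inputs of $V^c$. Therefore the transcript determines $u_{V^c}[0],\dots,u_{V^c}[T-1]$. The gain bound also gives $\|x[T]\|\le6\gamma\varepsilon$.

**(c) Counting.** If $\xi$ and $\xi'$ produce the same transcript, then
$$A^T(x[0]-x'[0])=(x[T]-x'[T])-R_V(u_V-u_V').$$
Since $\|(I+\alpha^2R_VR_V^*)^{-1/2}R_V\|\le1/\alpha$, inequalities (5) and (6) give
$$\|F_V(\xi-\xi')\|\le\theta^{-T}(12\gamma\varepsilon+2\rho/\alpha)\le1.$$
Thus $N$ unit balls cover the image of the unit ball under $F_V$. Project onto the singular directions with $\sigma_k(F_V)>1$ and compare volumes. This gives $2^{\mathcal H_V(T)}\le N$, and (7) finishes the proof. ∎

## V. Preliminaries on Rank Classes

The controller will be built in finitely many rounds. Each round leaves an instability of smaller rank, for which narrower links are then wide enough. To avoid a hierarchy of numerical thresholds, we work with a sequence of plants and compute modulo low rank. The calculus is modelled on Calkin's correspondence between operator ideals and singular values [18].

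### A. Matrices modulo Low Rank

Fix a nonprincipal ultrafilter on $\mathbb N$ and numbers $\Gamma_\nu\to\infty$. In Sections V, VI-A and VI-B, every matrix and dimension is a sequence indexed by $\nu$, and the index is suppressed. A relation is said to hold if the set of $\nu$ for which it holds belongs to the ultrafilter. In particular, any two dimensions are comparable.

A *constant* does not depend on $\nu$. All numbers of steps and all periods are constants. All matrices are *moderate*, meaning that $\|X\|\le\Gamma^a$ for some constant $a$. Their sizes are unrestricted.

**Definition 3 (Rank Class).** A *rank class* $\mathcal D$ is a nonempty set of nonnegative integer sequences that is closed under sums and under passing to smaller sequences. The class $\langle d\rangle$ consists of the sequences bounded by a constant multiple of $d$, and we write $0$ for $\langle0\rangle$. Put
$$|X|_{\mathcal D}=\inf\{2^a:\ X=E+F,\ \|E\|\le\Gamma^a,\ \operatorname{rank}F\in\mathcal D\},$$
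where $a$ ranges over real constants. We write $X\equiv Y$ modulo $\mathcal D$ if $|X-Y|_{\mathcal D}=0$.

Let $r_a(X)$ be the number of singular values of $X$ that are at least $\Gamma^{-a}$, and put $\mathcal D(X)=\bigcup_a\langle r_a(X)\rangle$.

**Lemma 1.**

- (a) If $d\notin\mathcal D$, then $d'\le d$ for every $d'\in\mathcal D$. Hence rank classes are totally ordered by inclusion.
- (b) We have $|X+Y|_{\mathcal D}\le\max(|X|_{\mathcal D},|Y|_{\mathcal D})$ and $|XY|_{\mathcal D}\le|X|_{\mathcal D}|Y|_{\mathcal D}$. Enlarging $\mathcal D$ does not increase $|X|_{\mathcal D}$.
- (c) We have $X\equiv0$ modulo $\mathcal D$ if and only if $\mathcal D(X)\subseteq\mathcal D$.
- (d) If $|\Delta|_0<1$, then $I+\Delta$ is invertible and $|(I+\Delta)^{-1}|_0\le1$.

*Proof.* For (a), the alternative $d<d'$ would put $d$ in $\mathcal D$. Part (b) follows from subadditivity of rank and from $2\Gamma^a\le\Gamma^{a+\delta}$ for every $\delta>0$. Part (c) follows by truncating the singular value decomposition. In (d) we have $\|\Delta\|\le1/2$. ∎

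Congruences of formal power series in the delay $\zeta$ are read coefficientwise. A series $\sum_tX_t\zeta^t$ is *stable modulo $\mathcal D$* if $|X_t|_{\mathcal D}\to0$. By Lemma 1(b), sums and products of stable series are stable.

For a square matrix $A$, write $\Omega_A=(I-\zeta A)^{-1}$. We call $A$ stable if $\Omega_A$ is stable. This is equivalent to $|A^k|_{\mathcal D}<1$ for some $k$. A block triangular matrix with a constant number of diagonal blocks, all stable, is stable.

The next lemma says that waiting shrinks the error without raising the rank of the instability.

**Lemma 2 (Waiting Lemma).** Let $A$ be stable modulo $\langle d\rangle$. There are constants $k_0,\kappa$ such that, for every multiple $k$ of $k_0$,
$$A^k=\Phi_k+\Psi_k,\qquad\operatorname{rank}\Phi_k\le\kappa d,$$
and $|\Psi_k|_0\to0$ as $k\to\infty$.

*Proof.* Choose $k_0$ and positive constants $a,b,c$ such that $A^{k_0}$ has norm at most $\Gamma^b$ and at most $cd$ singular values above $\Gamma^{-a}$. Take an integer $\kappa\ge2c(a+b)/a$, and put $m=\kappa d+1$. The product of the $m$ largest singular values of $A^{k_0}$, padded with zeros if necessary, is at most
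$$\Gamma^{(a+b)cd-am}\le\Gamma^{-am/2}.$$
This product is the norm of the $m$th exterior power, so it is submultiplicative (Horn's inequality [19]). Hence $\sigma_m(A^{k_0\ell})\le\Gamma^{-a\ell/2}$. Truncating the singular value decomposition gives $\Phi_k$ and $\Psi_k$. ∎

### B. Admissible Plants

A *plant* is now a noise-free system $x^+=Ax+Bu$, $y=Cx+Du$, whose ports are divided among the stations. Its Markov parameters from $i$ to $j$ are $P_{ji}[0]=D_{ji}$ and $P_{ji}[t]=C_jA^{t-1}B_i$. Let $\mathcal D_V$ be the union of $0$ and the classes $\mathcal D(P_{ji}[t])$ over $i\in V$, $j\notin V$ and $t\ge0$. By Lemma 1, this is the smallest rank class modulo which the channel across the cut vanishes.

**Definition 4 (Admissibility).** A plant is *admissible* if for every $V$ there are matrices $X_V,Y_V,E_V$ with
$$A=B_VX_V+Y_VC_{V^c}+E_V,\qquad|E_V|_{\mathcal D_V}<1. \tag{8}$$

We use two operations on plants. The *$k$-fold lift* groups $k$ steps into one. Its matrices are $A^k$, the reachability matrix $R$, the observability matrix $O$, and the block Toeplitz matrix $\mathcal T$ of Markov parameters.

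A *controller* consists of strictly causal local systems with periodic coefficients,
$$\xi_i^+=a_i[t]\xi_i+b_i[t]y_i+u_i'',\qquad u_i=c_i[t]\xi_i+u_i'.$$
The additional inputs $u_i',u_i''$ are left open for later rounds. A *closure* is the resulting system, with input $(u_i',u_i'')$ and output $(y_i,\xi_i)$ at station $i$, lifted by a multiple of the period. It is again a plant. The controller *stabilizes modulo $\mathcal D$* if the state matrix of a closure is stable modulo $\mathcal D$. This does not depend on the multiple chosen.

**Lemma 3 (Invariance Lemma).** Lifts and closures preserve admissibility and every class $\mathcal D_V$.

*Proof.* Fix $V$ and work modulo $\mathcal D_V$.

**(i) Lifts.** The lifted Markov parameters are block matrices formed from the old ones, so $\mathcal D_V$ is unchanged. Suppose that $A^k=R_VX+YO_{V^c}+E$ with $|E|_{\mathcal D_V}<1$. By (8),
$$A^{k+1}=A^kB_VX_V+A^kY_VC_{V^c}+R_VXE_V+YO_{V^c}E_V+EE_V.$$
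Since $O_{V^c}B_V\equiv0$, we have $O_{V^c}E_V\equiv O_{V^c}A-O_{V^c}Y_VC_{V^c}$. The matrices $A^kB_V$ and $R_V$ are blocks of the next reachability matrix. The matrices $C_{V^c}$ and $O_{V^c}A$ are blocks of the next observability matrix. So (8) holds for the $(k+1)$-fold lift, with error congruent to $EE_V$.

**(ii) Closures.** First adjoin the registers $\xi_i^+=u_i''$ with outputs $\xi_i$. This replaces $A$ by $A\oplus0$ and affects neither (8) nor $\mathcal D_V$. The controller is now a local static feedback. Over $k$ steps, in terms of the enlarged ports, it reads $u=\mathcal Ky+u^{\rm new}$, where $\mathcal K$ is block diagonal with respect to the stations. Strict causality gives $(\mathcal K\mathcal T)^{2k}=0$. The closure has matrices
$$\begin{aligned}
A'&=A^k+R(I-\mathcal K\mathcal T)^{-1}\mathcal KO,& R'&=R(I-\mathcal K\mathcal T)^{-1},\\
O'&=(I-\mathcal T\mathcal K)^{-1}O,& \mathcal T'&=\mathcal T(I-\mathcal K\mathcal T)^{-1}.
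\end{aligned}\tag{9}$$

Call a matrix *triangular* if its block from $V$ to $V^c$ is congruent to zero. The matrices $\mathcal T$ and $\mathcal K$ are triangular. So are the inverses in (9), since they are finite geometric sums. Hence $\mathcal T'$ is triangular at every horizon. The identity $\mathcal T=\mathcal T'(I+\mathcal K\mathcal T')^{-1}$ gives the reverse implication modulo any class, so $\mathcal D_V$ is unchanged.

Triangularity also shows that $A'-A^k$ is congruent to a matrix of the form $R_VX+YO_{V^c}$, and that
$$R_V\equiv R'_V(I-\mathcal K\mathcal T)_{VV},\qquad O_{V^c}\equiv(I-\mathcal T\mathcal K)_{V^cV^c}O'_{V^c}.$$
Together with (i), this gives (8) for the closure. ∎

## VI. Stabilization by Implicit Communication

### A. Strongly Connected Stations

Call $i\to j$ a *$d$-link* if $d\in\mathcal D(P_{ji}[t])$ for some $t$. We first show that such links can carry messages whose dimension is any constant multiple of $d$.

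**Lemma 4 (Signaling Lemma).** Suppose that the $d$-links form a strongly connected graph. Consider a constant number of messages of dimension $\kappa d$, each with a source and a destination station, where $\kappa$ is constant. There are matrices $N_0,N_1,N_2,\Delta$ with $|\Delta|_0<1$ and the following property. For every real constant $b$, a strictly causal linear protocol of constant duration realizes
$$\begin{bmatrix}x_{\rm end}\\ \hat m\end{bmatrix}=\begin{bmatrix}N_0&\Gamma^bN_1\\ \Gamma^{-b}N_2&I+\Delta\end{bmatrix}\begin{bmatrix}x\\ m\end{bmatrix}. \tag{10}$$
Here $x$ and $x_{\rm end}$ are the initial and final plant states, $m$ stacks the messages, and $\hat m$ stacks what the destinations receive.

*Proof.* There are constants $a,c$ such that every $d$-link has a Markov parameter with $d\le c\,r_a(P_{ji}[t])$. Split the messages into a constant number of packets, none of dimension larger than any of these ranks. For each packet and link, the singular value decomposition gives moderate matrices $U,W$ with $WP_{ji}[t]U=I$.

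Route each packet along a path and perform the hops one after another. In hop $\ell$, the sender applies $\Gamma^{\ell h}U$ times its stored packet for one step. All other inputs are zero. After $t$ steps, the receiver stores $\Gamma^{-\ell h}Wy_j$. The protocol ends with an idle step for local bookkeeping.

Suppose $x=0$. In hop $\ell$, the receiver obtains the sender's stored packet plus interference from the hops $\ell'<\ell$. Each interference term is an earlier stored packet multiplied by $\Gamma^{(\ell'-\ell)h}$ and by a moderate matrix that does not depend on $h$. For a large constant $h$, induction on $\ell$ gives $\hat m=(I+\Delta)m$ with $|\Delta|_0<1$.

By linearity, this proves (10) for $b=0$. Multiplying all transmissions by $\Gamma^b$ and all receptions by $\Gamma^{-b}$ amounts to rescaling the plant state, which gives the general case. ∎

For large positive $b$ the protocol is *loud*: the messages arrive accurately, but the plant is disturbed. For large negative $b$ it is *quiet*: the messages barely move the plant, but they suffer interference from its state. A sender that knows the state can subtract this interference in advance.

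The next lemma combines the two protocols around one station, called the hub. The use of a hub goes back to [5].

**Lemma 5 (Hub Lemma).** Let $\mathcal D\subseteq\langle d\rangle$. Suppose that a plant satisfies the following conditions.

- (i) There are matrices $K,L,E,E'$ with $|E|_{\mathcal D},|E'|_{\mathcal D}<1$ such that $\Omega_A(I+\zeta BK\Omega_{E'})$ and $(I+\zeta\Omega_ELC)\Omega_A$ are stable modulo $\mathcal D$.
- (ii) The matrix $A$ is stable modulo $\langle d\rangle$.
- (iii) The $d$-links form a strongly connected graph.

Then some decentralized controller stabilizes the plant modulo $\mathcal D$.

*Proof.* Each period has a command phase, a waiting phase and a report phase.

**(a) Waiting phase.** Station $j$ has a local state $\eta_j=(g_j,h_j)$ and runs
$$g_j^+=E'g_j,\qquad u_j=K_jg_j,\qquad h_j^+=Eh_j-L_jy_j,$$
where $K_j$ and $L_j$ are its blocks of $K$ and $L$. Let $\mathbb A$ be the state matrix of $s=(x,\eta)$. Let $Jx$ be the value of $\eta$ in which every $\eta_j$ equals $(x,0)$, and put $\Lambda\eta=\sum_jh_j$. We claim that, as $k\to\infty$,
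$$\left|\mathbb A^k\begin{bmatrix}I\\ J\end{bmatrix}\right|_{\mathcal D}\to0,\qquad\left|\begin{bmatrix}I&-\Lambda\end{bmatrix}\mathbb A^k\right|_{\mathcal D}\to0. \tag{11}$$

If $\eta[0]=Jx[0]$, the series of $x$ is $\Omega_A(I+\zeta BK\Omega_{E'})x[0]$, which is stable. The series of $g_j$, $u$, $y$ and $h_j$ are then stable too. This proves the first limit.

For any initial state, the series of $u$ is stable, and
$$x-\Lambda\eta=(I+\zeta\Omega_ELC)\Omega_A(x[0]+\zeta Bu)+\zeta\Omega_ELDu-\Omega_E\Lambda\eta[0].$$
This proves the second limit.

After reordering, $\mathbb A$ is block triangular with diagonal blocks $E'$, $A$ and $E$. It is therefore stable modulo $\langle d\rangle$. By Lemma 2, write $\mathbb A^k=\Phi_k+\Psi_k$, with $\kappa$ independent of $k$. The waiting phase will last $k$ steps, where $k$ is a large multiple of $k_0$.

Since $\operatorname{rank}\Phi_k\le\kappa d$, we can choose matrices $Q_j,Z_j$ with $\kappa d$ columns and norm at most 1 such that:

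- $Q_jQ_j^*$ is the orthogonal projection onto the row space of the $\eta_j$-columns of $\Phi_k$;
- $Z_jZ_j^*$ is the orthogonal projection onto the column space of the $\eta_j$-rows of $\Phi_k$.

Put $Q=\operatorname{diag}(Q_j)$ and $Z=\operatorname{diag}(Z_j)$.

**(b) Command and report phases.** Choose any station as the hub, and let $x$ be the plant state at the start of a period. The hub sends commands $p=(p_j)$, each of dimension $\kappa d$, by a quiet protocol. Absorbing the powers of $\Gamma$ into the matrices, we have
$$x_1=N_0x+N_1p,\qquad\hat p=N_2x+(I+\Delta)p,\qquad|N_1|_0,|\Delta|_0<1.$$

The stations set $\eta=Q\hat p$ and wait $k$ steps. Write $s_1=(x_1,Q\hat p)$ and $s_2=\mathbb A^ks_1=(x_2,\bar\eta)$. They then report $m=Z^*\bar\eta$ to the hub by a loud protocol:
$$x^+=N_0'x_2+N_1'm,\qquad\hat m=N_2'x_2+(I+\Delta')m,\qquad|N_2'|_0,|\Delta'|_0<1.$$
All working registers are cleared at the end of the period. Both protocols are chosen independently of $k$, which is possible because $\kappa$ does not depend on $k$.

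From one period to the next, the hub faces a centralized system
$$x^+=A^\sharp x+B^\sharp p,\qquad\hat m=C^\sharp x+D^\sharp p.$$
Below, a matrix is *bounded* if its seminorm $|\cdot|_0$ is bounded independently of $k$. The symbol $o(1)$ denotes a matrix whose seminorm $|\cdot|_{\mathcal D}$ tends to zero with $k$.

**(c) The hub can steer.** We choose $p$ so that $\hat p=Q^*Jx_1$. This is the equation
$$(I+\Delta-Q^*JN_1)p=(Q^*JN_0-N_2)x.$$
By Lemma 1(d), it has a solution $p=K^\sharp x$ with $K^\sharp$ bounded. Put $\tilde s=(x_1,Jx_1)$. Then $s_1=(x_1,QQ^*Jx_1)$, so the choice of $Q$ gives $\Phi_ks_1=\Phi_k\tilde s$. By (11),
$$s_2=\mathbb A^k\tilde s+\Psi_k(s_1-\tilde s)=o(1)x.$$
The map from $s_2$ to $x^+$ is bounded. Hence $A^\sharp+B^\sharp K^\sharp=o(1)$.

**(d) The hub can estimate.** Set $p=0$, so that $s_1$ is a bounded function of $x$. The choice of $Z$ gives $\bar\eta=Zm+o(1)x$. By (11), $x_2=\Lambda Zm+o(1)x$. Therefore
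$$\hat m=(I+\Delta'+N_2'\Lambda Z)m+o(1)x,\qquad x^+=(N_0'\Lambda Z+N_1')m+o(1)x.$$
By Lemma 1(d), the matrix
$$L^\sharp=-(N_0'\Lambda Z+N_1')(I+\Delta'+N_2'\Lambda Z)^{-1}$$
exists and is bounded. It satisfies $A^\sharp+L^\sharp C^\sharp=o(1)$.

**(e) Hub design.** Fix $k$ so large that the seminorms obtained in (c) and (d) are below 1. Once per period, the hub runs
$$p=K^\sharp\hat x,\qquad\hat x^+=A^\sharp\hat x+B^\sharp p+L^\sharp(C^\sharp\hat x+D^\sharp p-\hat m).$$
In the coordinates $x$, $x-\hat x$ and the working registers, the transition matrix over a period is block triangular. Its diagonal blocks are $A^\sharp+B^\sharp K^\sharp$, $A^\sharp+L^\sharp C^\sharp$ and $0$. It is therefore stable modulo $\mathcal D$. ∎

### B. General Plants

In general, the $d$-links are not strongly connected. The cuts that no $d$-link crosses then vanish modulo a smaller class, and they divide the plant into parts that can be stabilized separately.

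**Lemma 6 (Splitting Lemma).** Consider an admissible plant and cuts $V\subset V'$ with $\mathcal D_V,\mathcal D_{V'}\subseteq\mathcal D\subseteq\langle d\rangle$. Suppose that $A$ is stable modulo $\langle d\rangle$. Put $S=V'\setminus V$ and
$$A_S=A-B_VX_V-Y_{V'}C_{V'^c}.$$
Then the subplant $(A_S,B_S,C_S,D_{SS})$ satisfies conditions (i) and (ii) of Lemma 5. Modulo $\mathcal D$, its Markov parameters are those of the original plant between the stations of $S$.

*Proof.* Work modulo $\mathcal D$, and expand $C_{V^c}A_S^tB_{V'}$ into products. In a product containing $B_VX_V$, the leftmost such factor is preceded by $C_{V^c}A^a$ or $C_{V'^c}A^a$ for some $a\ge0$. That product is congruent to zero. In a remaining product containing $Y_{V'}C_{V'^c}$, the rightmost such factor is followed by $A^aB_{V'}$, so that product is also congruent to zero. With $\Omega=\Omega_{A_S}$, we obtain
$$C_S\Omega B_S\equiv C_S\Omega_AB_S,\qquad C_{V^c}\Omega B_V\equiv0,\qquad C_{V'^c}\Omega B_{V'}\equiv0. \tag{12}$$

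Put $E=E_V$ and $E'=E_{V'}$. By (8), there are matrices $K,K_0,L,L_0$ with
$$A_S=E-LC_S-L_0C_{V'^c}=E'-B_SK-B_VK_0.$$
Consequently,
$$\big(I+\zeta\Omega_E(LC_S+L_0C_{V'^c})\big)\Omega=\Omega_E,\qquad\Omega\big(I+\zeta(B_SK+B_VK_0)\Omega_{E'}\big)=\Omega_{E'}. \tag{13}$$
Multiply the first identity on the right by $B_V$, and the second on the left by $C_{V'^c}$. By (12), the series $\Omega B_V$ and $C_{V'^c}\Omega$ are stable. Substituting this back into (13) shows that
$$(I+\zeta\Omega_ELC_S)\Omega\quad\text{and}\quad\Omega(I+\zeta B_SK\Omega_{E'}) \tag{14}$$
are stable. This is condition (i).

Now work modulo $\langle d\rangle$. By (12), $C_S\Omega B_S$ is stable. The first series in (14), multiplied by $B_S$, then shows that $\Omega B_S$ is stable. The second series shows that $\Omega$ is stable. This is condition (ii). ∎

**Lemma 7 (Assembly Lemma).** Consider an admissible plant and a chain
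$$\emptyset=V_0\subset V_1\subset\cdots\subset V_q=\{1,\dots,v\}$$
with every $\mathcal D_{V_\ell}\subseteq\mathcal D$. Put $S_\ell=V_\ell\setminus V_{\ell-1}$. If every $C_{S_\ell}\Omega_AB_{S_\ell}$ is stable modulo $\mathcal D$, then so is $A$.

*Proof.* Work modulo $\mathcal D$. Suppose that $\Omega_AB_V$ is stable for $V=V_\ell$, which is vacuous for $\ell=0$. Put $A_1=A-Y_VC_{V^c}=E_V+B_VX_V$. Since $C_{V^c}A^tB_V\equiv0$ for all $t$, we have $A_1^tB_V\equiv A^tB_V$. Hence
$$\Omega_{A_1}=(I+\zeta\Omega_{A_1}B_VX_V)\Omega_{E_V}$$
is stable. If $\ell=q$, then $A_1=A$ and we are done.

Otherwise, use the identity
$$\Omega_A=\Omega_{A_1}(I+\zeta Y_VC_{V^c}\Omega_A).$$
The series $C_{V^c}\Omega_AB_{S_{\ell+1}}$ is stable: its $S_{\ell+1}$-rows are stable by assumption, and its other rows are congruent to zero. Thus $\Omega_AB_{S_{\ell+1}}$ is stable, and the induction continues with $V_{\ell+1}$. ∎

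**Proposition 1.** Every admissible plant can be made stable modulo $0$ by at most $2^v$ successive closures.

*Proof.* Suppose that $A$ is stable modulo $\langle d\rangle$. Initially this holds with $d$ equal to the state dimension. If $d=0$, we are done. Otherwise put
$$\mathcal F=\{V:d\notin\mathcal D_V\},$$
and let $\mathcal D$ be the largest of the classes $\mathcal D_V$ with $V\in\mathcal F$. The empty and full cuts belong to $\mathcal F$. We have $d\notin\mathcal D$, and $\mathcal D\subseteq\langle d\rangle$ by Lemma 1(a).

**(a) The groups.** Take a maximal chain $(V_\ell)$ in $\mathcal F$, with differences $S_\ell$. Let $W$ be a nonempty proper subset of $S_\ell$. By maximality, some $d$-link leaves $V_{\ell-1}\cup W$. No $d$-link leaves $V_{\ell-1}$ or $V_\ell$, so this link goes from $W$ to $S_\ell\setminus W$. Hence the $d$-links strongly connect $S_\ell$.

These links are also $d$-links of the subplant given by Lemma 6. Indeed, suppose that $P\equiv P'$ modulo $\mathcal D$. Then $\mathcal D(P)$ is contained in the larger of $\mathcal D$ and $\mathcal D(P')$. Since $d\notin\mathcal D$, the relation $d\in\mathcal D(P)$ forces $d\in\mathcal D(P')$.

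**(b) One round.** By Lemmas 5 and 6, each subplant has a controller that stabilizes it modulo $\mathcal D$. Apply all these controllers to the original plant, and form a closure over a common multiple of their periods. By Lemma 3, it is admissible and has the same classes $\mathcal D_V$.

Modulo $\mathcal D$, the matrix $\mathcal T$ in (9) is block triangular with respect to the chain, at every horizon. So the $S_\ell$-diagonal block of $\mathcal T(I-\mathcal K\mathcal T)^{-1}$ depends, up to congruence, only on the $S_\ell$-diagonal blocks of $\mathcal T$ and $\mathcal K$. By Lemma 6, it is congruent to the corresponding matrix of the closed subplant.

The diagonal transfer series of the closure are therefore stable modulo $\mathcal D$. By Lemma 7, so is its state matrix.

**(c) Termination.** This stability is witnessed by one decomposition of one power of the state matrix. The closure is thus stable modulo $\langle d'\rangle$ for some $d'\in\mathcal D$. We have $d'\le d$, so the family $\mathcal F'$ defined by $d'$ is contained in $\mathcal F$. It omits a cut whose class is $\mathcal D$. Each round therefore either reaches $d'=0$ or strictly shrinks $\mathcal F$. ∎

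### C. Proof of Sufficiency

*Proof of Theorem 1, part 2.* Suppose that no constant $c_2$ works. For each $\nu$, there is then a plant with $v$ stations and norms at most $M$ that satisfies (4) at a horizon $T_\nu\ge\nu$, but has no linear decentralized controller of period at most $\nu T_\nu$ and gain $2^{\nu T_\nu}$ at rate $\theta_+$. Use Section V with $\Gamma_\nu=2^{T_\nu}$, and again suppress $\nu$.

**(a) From bits to ranks.** Put $\beta=\sqrt{\theta_+/\theta}>1$. Let $d_V$ count the singular values of $F_V$ above $\beta^T$, and let $r_V$ count those of $G_V$ above $1/\alpha$. Since $\|G_V\|\le TM^{T+1}$, the cut condition gives
$$d_V\,T\log\beta\le\mathcal H_V(T)\le\mathcal C_V(T)\le c\,r_VT$$
for a constant $c$. Hence $d_V\in\mathcal D(G_V)$.

Put $\Pi_1=(I+\alpha^2R_VR_V^*)^{-1}$ and $\Pi_2=(I+\alpha^2O_{V^c}^*O_{V^c})^{-1}$. Then
$$A^T=R_V\big(\alpha^2R_V^*\Pi_1A^T\big)+\big(\alpha^2\Pi_1A^T\Pi_2O_{V^c}^*\big)O_{V^c}+\theta^T\Pi_1^{1/2}F_V\Pi_2^{1/2}. \tag{15}$$
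The bracketed matrices are moderate. After division by $\theta_+^T$, the last term is the sum of a matrix of rank at most $d_V$ and a matrix of norm at most $\beta^{-T}=\Gamma^{-\log\beta}$.

**(b) An admissible plant.** Multiply all signals at time $t$ by $\theta_+^{-t}$. This gives the system $(A/\theta_+,B/\theta_+,C)$. Group its steps into frames of length $T$.

The result is a plant in the sense of Section V-B, with state matrix $(A/\theta_+)^T$. Its input matrices, output matrices and feedthrough across a cut differ from $R_V$, $O_{V^c}$ and $G_V$ only by diagonal scalings. These scalings and their inverses are moderate. Thus $d_V\in\mathcal D_V$, and (15) shows that the plant is admissible.

**(c) Implementation.** Apply Proposition 1, and set the remaining open inputs to zero. At each station, the controllers from the successive rounds combine into one local controller. It can run at the original clock: during a frame it plays inputs computed from its stored state and buffers its measurements, and it updates its state when the frame ends. The longer frames of later rounds are handled in the same way.

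This gives a finite-dimensional linear controller whose period is a constant multiple of $T$, with all buffers empty at the end of each period. After replacing the period by a constant multiple, stability modulo $0$ makes the transition over a period a contraction on states with empty buffers.

Within a frame of length $T$ the plant runs open loop, and a period contains a constant number of such frames. Hence every transition matrix of the scaled closed loop, between any two times, has norm at most $\Gamma^{c'}$ for one constant $c'$.

Undoing the scaling multiplies the controller's state update by $\theta_+$, so the controller remains periodic. The transition from time $s$ to time $t$ now has norm at most $\Gamma^{c'}\theta_+^{t-s}$. The noises enter, and the inputs are read out, through moderate matrices. Summing a geometric series gives gain $2^{c''T}$ at rate $\theta_+$ and period at most $c''T$, for a constant $c''$.

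This holds for a set of $\nu$ in the ultrafilter, and therefore for some $\nu>c''$. That contradicts the choice of the plants. ∎

## VII. Conclusion

We have given a form of the capacity–stabilizability equivalence that is measured in bits and applies to every causal decentralized controller. For linear plants with bounded noise, bounded system norms and a fixed number of stations, the optimal gain is exponential in the time that capacity needs to catch up with entropy. The statement allows an arbitrarily small fixed loss in decay rate, and it holds uniformly in all dimensions.

The construction also describes the information flow. Stations joined by wide links remove the instability that they can handle among themselves. What remains has smaller rank, so narrower links suffice for the next round. Within each group, loud reports let one station estimate the state, and quiet commands let it steer.

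Several questions remain open. We do not know how the best constant $c_2$ grows with the number of stations, or what replaces the theorem when the gap between the rates closes. We have also not treated Gaussian noise with quadratic cost.

Finally, Witsenhausen's counterexample [15] showed that implicit communication can favor nonlinear controllers, and in the quadratic setting their advantage can be an arbitrarily large factor [16]. For the gain studied here, Corollary 1 limits that advantage. Once the linear controllers may be periodic and may decay slightly more slowly, the advantage is at most a fixed power, however many states and ports the plant has.
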